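# EFFICIENT AND HELLINGER ROBUST ESTIMATION OF A NORMAL DISTRIBUTION IN GROWING DIMENSION: THRESHOLD, COMPUTATION AND GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an estimator Hellinger efficient if, throughout Hellinger neighborhoods of radius $O(n^{-1/2})$ of the model, each of its linear contrasts is asymptotically normal with the efficient variance and the first order bias of the minimum Hellinger distance functional. For the $d$-variate normal with unknown mean and covariance, such an estimator is shown to exist if and only if $d^2/n\to0$. In that range one can be computed in at most $2n$ reweighting steps, each an eigenvector calculation. It attains the optimal first order bound on the bias in every shrinking Hellinger neighborhood. For the mean parameter of a continuous regular $p$-parameter exponential family with uniformly bounded kurtosis, $p=o(n)$ is necessary and $p\log^2n=o(n)$ is sufficient. Gross errors behave differently. For a normal mean in the unit ball, with identity covariance, $d\le n$ and contamination level $1/n\le\epsilon\le1/10$, the minimax error of the worst contrast is $n^{-1/2}+\epsilon+\sqrt{\epsilon d/n}$, up to logarithmic factors.

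*Key words and phrases:* Hellinger distance, efficiency, robustness, growing dimension, Pearson residuals, weighted likelihood, gross errors.

## 1. Introduction and overview

Beran (1977) discovered that full efficiency at a parametric model is compatible with optimal stability in its Hellinger neighborhoods. Tamura and Boos (1986) treated multivariate location and covariance, and Lindsay (1994) explained the phenomenon through Pearson residuals. Basu and Lindsay (1994) dispensed with consistent density estimation by smoothing the data and the model with one fixed kernel. Their main application was the joint estimation of a normal mean and covariance.

Fixing the kernel does not remove the dependence on dimension. Let $f^*$ and $m^*$ be the smoothed data and model for a sample from $N(0,I_d)$ and a normal kernel of bandwidth $h$. Then

$$E\int (f^*-m^*)^2/m^*=\{(1+h^{-2})^d-1\}/n,$$

which for fixed $h$ is small only when $n$ is exponential in $d$. We ask how large $d$ can be if any estimator at all is to have the properties sought by these authors. We require them for every linear contrast of the parameter. The estimator does not know which contrast will be examined, and the departure from the model may be aimed at it.

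There are three main findings.

- For the normal model the requirement can be met exactly when $d^2/n\to0$. The impossibility result covers all estimators. The positive result is an expansion whose remainder is $o_P(H+n^{-1/2})$ in Euclidean norm, with no factor of dimension. Here $H\to0$ is the Hellinger distance from the sampled distribution to the target.
- In that range the estimator takes polynomial time and needs no numerical integration. When also $d\to\infty$, it satisfies a Hellinger oracle inequality with leading constant one over shrinking neighborhoods.
- The corresponding requirement for gross errors fails much earlier. For a normal mean with known covariance, Hellinger efficiency is possible up to $d=o(n)$. With a proportion $n^{-1/2}$ of gross errors, root-$n$ estimation of every contrast stops at $d\approx\sqrt n$, ignoring logarithms.

In fixed dimension, Hellinger neighborhoods are covered by Beran (1981) and Rieder (1994). Efficient reweighting schemes were given by Markatou *et al.* (1998) and Gervini and Yohai (2002). The $\rho$-estimators of Baraud *et al.* (2017) apply in any dimension; see also Compton and Li (2026). Their finite sample theory bounds the overall Hellinger loss up to constant factors. For a single contrast among $p$ parameters, such a bound is at best of order $H+\sqrt{p/n}$. The polynomial time estimators of Diakonikolas *et al.* (2019) and Lai *et al.* (2016) also come with bounds on an overall loss. In total variation neighborhoods, statistical query algorithms of polynomial complexity cannot even come within a constant factor of the optimal error (Diakonikolas *et al.* (2017)). Our results show that shrinking Hellinger neighborhoods present no such obstacle.

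The reweighting step and the covariance argument of Lemma 3.4 are adapted from the filtering method of that literature (Diakonikolas and Kane (2023)). Our lower bounds correlate an estimate with the observations that produced it, an idea used for tracing by Dwork *et al.* (2015). The quantity $\sqrt{\epsilon d/n}$ also occurs in the work of Iverson *et al.* (2026) on how far an estimate moves when part of the sample is replaced. Our result concerns a fixed contrast and independent, identically distributed observations. This restriction is not automatically harmless: in testing, limiting the contaminator changes the rate (Canonne *et al.* (2023)).

Section 2 gives the assumptions and defines the estimator. Section 3 proves its efficiency and robustness, and Section 4 treats computation. Section 5 shows that the number of parameters must be $o(n)$. Section 6 concerns gross errors. Section 7 discusses equivariance and the limits of the results.

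## 2. The model and the estimator

### 2.1 *Hellinger efficiency*

For each $n$ let $\{M_\beta:\beta\in\Omega\}$ be a regular minimal exponential family with densities $m_\beta$, sufficient statistic $T$ and mean parameter $\beta=E_\beta T\in\mathbb R^p$. Thus $\Omega$ is the interior of the convex support of $T$, and we assume that $T$ takes its values in $\bar\Omega$. Write

$$V(\beta)=\mathrm{Cov}_\beta T,\qquad u_\beta=V(\beta)^{-1/2}(T-\beta),\qquad |a|_\beta=|V(\beta)^{-1/2}a|.$$

Then $u_\beta$ is the standardized score. The model, and in particular $p$, may change with $n$. We assume throughout Sections 2 to 5 that, for a fixed $K$,

$$E_\beta(v^Tu_\beta)^4\le K\quad\text{for all }\beta\in\Omega\text{ and }|v|=1. \tag{K}$$

The letters $c,C$ denote positive constants depending at most on $K$. For matrices, $\|\cdot\|$ is the operator norm.

The observations $X_1,\ldots,X_n$ are independent with an arbitrary common distribution $P$. Let $\ell$ be the density, with respect to $M_\beta$, of the absolutely continuous part of $P$. Put

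$$H^2=H^2(P,M_\beta)=\int(\sqrt{dP}-\sqrt{dM_\beta})^2,\qquad b=2E_\beta\{u_\beta(\sqrt\ell-1)\}.$$

The vector $b$ is the standardized first order displacement of the minimum Hellinger distance functional. Bessel's inequality gives $|b|\le2H$.

DEFINITION. A sequence of estimators $\hat\beta$ is *Hellinger efficient* if

$$\sqrt n\,v^T\{V(\beta)^{-1/2}(\hat\beta-\beta)-b\}\Rightarrow N(0,1)$$

for all nonrandom sequences $\beta=\beta_n$, $P=P_n$ and $v=v_n$ with $H=O(n^{-1/2})$ and $|v|=1$.

In fixed dimension this is the limiting behavior of the locally asymptotically minimax estimators of Beran (1981).

LEMMA 2.1. (i) *For a unit vector $v$, let $\kappa(s)=\log E_\beta\exp(sv^Tu_\beta)$. For $|s|\le K^{-1/2}$ this is finite, with $\kappa''\le4$ and $|\kappa'''|\le C$.*

(ii) *If $|a|_\beta<1/(2\sqrt K)$, then $\beta+a\in\Omega$,*

$$(1-C|a|_\beta)V(\beta)\preceq V(\beta+a)\preceq(1+C|a|_\beta)V(\beta),$$

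*and*

$$\big\|\sqrt{m_{\beta+a}/m_\beta}-1-\tfrac12a^TV(\beta)^{-1/2}u_\beta\big\|_{L^2(M_\beta)}\le C|a|_\beta^2. \tag{2.1}$$

PROOF. (i) Exponential tilts of $M_\beta$ belong to the model, so (K) and the Cauchy–Schwarz inequality give $|\kappa'''|\le\sqrt K(\kappa'')^{3/2}$. Hence $(\kappa'')^{-1/2}$, which equals one at zero, has Lipschitz constant $\sqrt K/2$. This proves the bounds on the part of the interval where $\kappa$ is finite. In a regular family the domain of $\kappa$ is open and $\kappa$ is unbounded near a finite endpoint. The domain therefore contains the interval.

(ii) Hölder's inequality gives $E_\beta(v^Tu_\beta)_+=\frac12E_\beta|v^Tu_\beta|\ge1/(2\sqrt K)$ for every unit $v$. So the convex support of $u_\beta$ contains the ball of that radius, and $\beta_t=\beta+ta\in\Omega$ for $0\le t\le1$.

Let $V=V(\beta_t)$ and $l=\log m_{\beta_t}$, and use dots for derivatives in $t$. Then $\dot l=a^TV^{-1}(T-\beta_t)$, and

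$$|z^T\dot Vz|=\big|E_{\beta_t}\big[\{z^T(T-\beta_t)\}^2\dot l\big]\big|\le\sqrt K\,|a|_{\beta_t}\,z^TVz .$$

It follows that $1/|a|_{\beta_t}$ has Lipschitz constant $\sqrt K/2$, so $|a|_{\beta_t}\le2|a|_\beta$. Integration gives the bounds on $V$. Finally,

$$\ddot l=-a^TV^{-1}\dot VV^{-1}(T-\beta_t)-|a|^2_{\beta_t}.$$

Both $\ddot l$ and $\dot l^2$ have $L^2(M_{\beta_t})$ norm at most $C|a|_\beta^2$. The second derivative of $\sqrt{m_{\beta_t}}$ is $(\ddot l/2+\dot l^2/4)\sqrt{m_{\beta_t}}$, so Taylor's formula gives (2.1). □

By (2.1), $M_\beta$ is within distance $h+O(h^2)$ of both members of the model with parameters $\beta\pm2hV(\beta)^{1/2}v$. No estimator can therefore improve on the constant in $|b|\le2H$, even if it is designed for a single contrast.

### 2.2 *The size of the scores*

The positive results use a sequence $\gamma=\gamma_n$ satisfying

$$(p/n)^{1/3}\le\gamma\to0,\qquad \sup_\beta\, nM_\beta(|u_\beta|^2>n\gamma)\to0. \tag{L}$$

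We call the family *log-concave* if $T$ has a log-concave Lebesgue density under one $M_\beta$, and hence under all. The *normal model* has $T=(x,(x_ix_j)_{i\le j})$ and $p=d(d+3)/2$.

LEMMA 2.2. (i) *If $p\log^2n=o(n)$, then* (L) *holds with $\gamma=(p\log^2n/n)^{1/3}$.*

(ii) *The normal model and all log-concave families satisfy* (K) *with an absolute constant. If $p=o(n)$, they satisfy* (L) *with $\gamma=(p/n)^{1/3}$.*

PROOF. (i) By Lemma 2.1(i), each coordinate of $u_\beta$ has $L^q$ norm at most $Cq$. Thus $|u_\beta|^2$ has $L^q$ norm at most $Cpq^2$. Markov's inequality with $q=2\log n$ gives $M_\beta(|u_\beta|^2>Cp\log^2n)\le n^{-2}$.

(ii) In the normal model $v^Tu_\beta$ is a quadratic polynomial in a standard normal vector $z$, so (K) follows from Gaussian hypercontractivity. Also $|u_\beta|^2=(|z|^4+d)/2$, and $|z|^2\le2d+6\log n$ except with probability $n^{-2}$. Since $d^2+\log^2n=o(n\gamma)$, we obtain (L).

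In the log-concave case (K) follows from the moment comparison of Borell (1974). Condition (L) follows from the inequality $M_\beta(|u_\beta|\ge Ct)\le e^{-t}$, valid for $t\ge\sqrt p$, of Paouris (2006). □

### 2.3 *The estimator*

For nonzero weights $w\in[0,1]^n$, let $E_w$ denote the average over the sample with weights proportional to $w_i$. Put

$$r(w)=1-\frac1n\sum w_i,\qquad\beta_w=E_wT.$$

Thus $r(w)$ is the proportion of the sample discarded, and $\beta_w$ is the weighted maximum likelihood estimate. If $\beta_w\in\Omega$, define

$$\lambda(w)=\max_{|v|=1}E_w(v^Tu_{\beta_w})^2-1 .$$

This is the largest Pearson residual obtained by applying the kernel $k(v;x)=\{v^Tu_{\beta_w}(x)\}^2$ to both the weighted data and the fitted model. It is also a one-sided information matrix discrepancy in the sense of White (1982). Call $w$ *acceptable* if $\beta_w\in\Omega$ and

$$\lambda(w)\le\eta(w):=\{\gamma+\sqrt{r(w)}\}^{1/4}.$$

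Our estimator is $\hat\beta=\beta_w$, where $w$ is acceptable and $r(w)$ is within $1/n$ of its infimum over acceptable weights. We take $w\equiv1$ whenever it is acceptable. If no weights are acceptable, $\hat\beta$ is arbitrary. Measuring lack of fit by a discarded proportion follows Rudas *et al.* (1994). The estimator does not use $H$ or $K$.

## 3. Efficiency and robustness

THEOREM 3.1. *Assume* (K) *and* (L). *For any sequences $\beta$ and $P$ with $H\to0$,*

$$V(\beta)^{-1/2}(\hat\beta-\beta)=b+n^{-1/2}Z+R,\qquad |R|=O_P\{(H+n^{-1/2})(H+\gamma)^{1/8}\}.$$

*Here $Z$, defined on an enlarged probability space, satisfies $EZ=0$ and $\|\mathrm{Cov}\,Z-I\|\to0$. Moreover $v^TZ\Rightarrow N(0,1)$ for every nonrandom sequence of unit vectors, and $|Z|^2/p\to1$ in probability if $p\to\infty$.*

*In particular $\hat\beta$ is Hellinger efficient. When $P=M_\beta$, it equals the maximum likelihood estimator with probability tending to one.*

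In the proofs of Sections 3 to 5 we transform $T$ affinely so that $\beta=0$ and $V(\beta)=I$. We write $M=M_\beta$ and $u=u_\beta=T$, and take $n$ large.

The first lemma separates a departure of size $H$ into a mild distortion and a proportion of only $O(H^2)$ of gross errors.

LEMMA 3.1. *If $H\le1/4$, then $P=(1-\epsilon)G+\epsilon Q$ for distributions $G$ and $Q$, where $\epsilon\le2H^2$, $G\le5M$, and*

$$|E_Gu-b|\le CH^{3/2},\qquad\|E_Guu^T-I\|\le CH.$$

PROOF. Let $\Delta=\sqrt\ell-1$. Then $H^2$ is the sum of $E_M\Delta^2$ and the singular mass of $P$. Define $(1-\epsilon)\,dG=\min(\ell,4)\,dM$. Since $(\ell-4)_+\le\frac43\Delta^2$, we have $\epsilon\le2H^2$, and hence $G\le5M$.

Considering $\Delta\le1$ and $\Delta>1$ separately gives

$$|\min(\ell,4)-1|\le3|\Delta|,\qquad|\min(\ell,4)-1-2\Delta|\le2|\Delta|^{3/2}.$$

For a unit vector $v$, Hölder's inequality and (K) give

$$E_M(v^Tu)^2|\Delta|\le\sqrt K H,\qquad E_M|v^Tu||\Delta|^{3/2}\le K^{1/4}H^{3/2}.$$

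The claims follow, since division by $1-\epsilon$ contributes $O(H^2)$. □

We may now generate the sample by drawing $Y_1,\ldots,Y_n$ from $G$ and replacing each, independently with probability $\epsilon$, by a draw from $Q$. Call the observations that are not replaced *clean*, and let $\hat\epsilon$ be the proportion replaced. Set

$$y_i=u(Y_i),\qquad\bar y=\frac1n\sum y_i,\qquad\delta=H+\gamma,\qquad\zeta=\delta^{1/3}.$$

LEMMA 3.2. *With probability tending to one, $\hat\epsilon\le3\delta^2$, $|\bar y|\le\zeta$, and*

$$\Big\|\frac1n\sum y_iy_i^T-I\Big\|\le\zeta,\qquad\sup_{|v|=1}\frac1n\sum\{(v^Ty_i)^2-\zeta^{-2}\}_+\le\zeta. \tag{3.1}$$

PROOF. Chebyshev's inequality bounds the probability that $\hat\epsilon>3\delta^2$ by $2/(n\delta^2)\to0$. Also $|\bar y|=O_P(H+\sqrt{p/n})=o_P(\zeta)$.

We use the following case of the main theorem of Tikhomirov (2018). Let $\xi_1,\ldots,\xi_n$ be independent copies of a centered vector in $\mathbb R^q$ with identity covariance. Suppose that $n\ge2q$ and that $E(v^T\xi_1)^4\le B$ for all unit $v$. Then, with probability at least $1-1/q$,

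$$\Big\|\frac1n\sum\xi_i\xi_i^T-I\Big\|\le C_B\Big\{\frac1n\max_i|\xi_i|^2+\sqrt{q/n}\,\log^4(n/q)\Big\}.$$

Standardize the $y_i$ under $G$, and append independent random signs to bring the dimension to $q=\lceil n\gamma\rceil\ge p$. Then $q\to\infty$ and $B\le C$. By (L) and $G\le5M$, we have $\max|\xi_i|^2\le Cn\gamma$ with probability tending to one. Undoing the standardization with Lemma 3.1 gives

$$\Big\|\frac1n\sum y_iy_i^T-I\Big\|=O_P\{H+\gamma^{1/2}\log^4(1/\gamma)\}=o_P(\zeta).$$

The function $\phi(t)=\min(t^2,\zeta^{-2})$ has Lipschitz constant $2/\zeta$. Symmetrization and contraction (Ledoux and Talagrand (1991)) give

$$E\sup_{|v|=1}\Big|\frac1n\sum\phi(v^Ty_i)-E_G\phi(v^Tu)\Big|\le C\zeta^{-1}\sqrt{p/n}=o(\zeta).$$

Furthermore $E_G\phi(v^Tu)\ge1-CH-5K\zeta^2$. Since $(t^2-\zeta^{-2})_+=t^2-\phi(t)$, the last assertion follows. □

The next two lemmas are deterministic statements on the event of Lemma 3.2. For given weights, let $\nu$ and $S$ be the weighted mean and covariance of $T$ over the clean observations. Let $\alpha$ be the share of the total weight carried by the others.

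LEMMA 3.3. *If $r=r(w)\le8\delta^2$, then*

$$\alpha\le2\hat\epsilon,\qquad|\nu-\bar y|\le C\sqrt{(r+\hat\epsilon)\zeta},\qquad|\nu|\le C\zeta,\qquad\|S-I\|\le C\zeta .$$

*Both $\nu$ and $\beta_w$ belong to $\Omega$. If $\alpha=0$ they coincide, and otherwise*

$$\mathrm{Cov}_wT\succeq(1-\alpha)S+\frac{1-\alpha}{\alpha}(\beta_w-\nu)(\beta_w-\nu)^T. \tag{3.2}$$

PROOF. Clearly $\alpha\le\hat\epsilon/(1-r)\le2\hat\epsilon$. Let $a_i=1-w_i1\{i\text{ is clean}\}$. The average $t$ of the $a_i$ is at most $r+\hat\epsilon\le11\delta^2$. By (3.1), for every unit $v$,

$$\frac1n\sum a_i(v^Ty_i)^2\le t\zeta^{-2}+\zeta\le2\zeta.$$

The Cauchy–Schwarz inequality then gives $|n^{-1}\sum a_iy_i|\le\sqrt{2t\zeta}$. Subtracting these sums from the full moments of the $y_i$ and dividing by $1-t$ proves the bounds on $\nu$ and $S$.

Lemma 2.1 gives $\nu\in\Omega$. We have $\beta_w=(1-\alpha)\nu+\alpha z$ for some $z\in\bar\Omega$, so $\beta_w\in\Omega$. Decomposing the covariance within and between the two groups gives (3.2). □

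LEMMA 3.4. *If $w$ is acceptable and $r=r(w)\le8\delta^2$, then $|\beta_w-\bar y|\le C\sqrt{r+\hat\epsilon}\,\delta^{1/8}$.*

PROOF. By Lemma 3.3 we may suppose that $\alpha>0$. Acceptability means that

$$\mathrm{Cov}_wT\preceq\{1+\eta(w)\}V(\beta_w),$$

and $\eta(w)\le2\delta^{1/4}$. Comparison with each term of (3.2) gives $V(\beta_w)\succeq I/3$ and $|\beta_w-\nu|_{\beta_w}\le C\sqrt\alpha$. Hence $|\beta_w|_{\beta_w}\le C\zeta$.

Lemma 2.1, applied at $\beta_w$ with $a=-\beta_w$, now shows that $V(\beta_w)\preceq(1+C\zeta)I$. Using (3.2) again,

$$\frac{1-\alpha}{\alpha}|\beta_w-\nu|^2\le(1+2\delta^{1/4})(1+C\zeta)-(1-\alpha)(1-C\zeta)\le C\delta^{1/4}.$$

Combine this with Lemma 3.3. □

PROOF OF THEOREM 3.1. Work on the event of Lemma 3.2. Give the clean observations weight $1-H^2$ and the others weight zero. For these weights $H^2\le r\le H^2+\hat\epsilon$. Lemmas 3.3 and 2.1 give $\lambda\le C\zeta\le\delta^{1/4}\le\eta$, so the weights are acceptable. When $H=0$ they all equal one, which proves the assertion about maximum likelihood.

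The weights defining $\hat\beta$ therefore have $r\le H^2+\hat\epsilon+1/n\le8\delta^2$. Since $\hat\epsilon=O_P(H^2)$, Lemma 3.4 gives

$$|\hat\beta-\bar y|=O_P\{(H+n^{-1/2})\delta^{1/8}\}.$$

Put $Z=\sqrt n(\bar y-E_Gu)$. Lemma 3.1 gives the expansion and the assertion about $\mathrm{Cov}\,Z$. The fourth moments of $v^Tu$ under $G$ are at most $5K$, so Lyapunov's theorem applies to $v^TZ$. Finally, $E|Z|^2=p\{1+o(1)\}$ and $\mathrm{Var}|Z|^2\le C(p+p^2/n)$. □

COROLLARY 3.1. *Assume* (K) *and* (L). *If $p\to\infty$ and $H_*=\inf_\beta H(P,M_\beta)\to0$, then*

$$H^2(P,M_{\hat\beta})\le\{1+o_P(1)\}\Big(H_*^2+\frac p{4n}\Big).$$

PROOF. Choose $\beta$ with $H^2\le H_*^2+n^{-2}$ and standardize at it. By (2.1), $H(P,M_{\hat\beta})$ differs by $O_P(|\hat\beta|^2)=O_P(H^2+p/n)$ from the $L^2$ norm of

$$\sqrt{dP}-(1+\tfrac12\hat\beta^Tu)\sqrt{dM}.$$

The square of that norm is

$$H^2-\tfrac12\hat\beta^Tb+\tfrac14|\hat\beta|^2\le H^2+\tfrac14|\hat\beta-b|^2.$$

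By Theorem 3.1, $|\hat\beta-b|^2=p/n+o_P(H^2+p/n)$. □

## 4. Computation

The proof of Theorem 3.1 needs only acceptable weights with small $r(w)$. We find them by iteration. Start with $w\equiv1$, and repeat the following steps until $w$ is acceptable.

1. Find a unit vector $v$ attaining the maximum in $\lambda(w)$, and set $q_i=v^Tu_{\beta_w}(X_i)$.
2. Set $s_i=\{q_i^2-\eta(w)^{-4}\}_+$. If $\sum w_is_i=0$, set every $s_i=1$ instead.
3. Replace $w_i$ by $w_i(1-\theta s_i)$. Here $\theta$ is as large as possible, subject to the weights remaining nonnegative and their sum decreasing by at most one.

If all weights vanish or $\beta_w\notin\Omega$, stop with an arbitrary answer. Each iteration sets a positive weight to zero or lowers the sum by one, so there are at most $2n$ iterations. Each requires an evaluation of $V$, a further $O(np^2+p^3)$ arithmetic operations, and a leading eigenvector of a $p\times p$ matrix.

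We need to know that outliers cannot appreciably shrink the fitted covariance:

$$V\{(1-t)\beta+tz\}\succeq(1-Kt)V(\beta)\quad\text{for }\beta\in\Omega,\ z\in\bar\Omega,\ 0\le t<1. \tag{M}$$

This is immediate for a normal mean with known covariance, where $V$ is constant.

LEMMA 4.1. *The normal model satisfies* (M).

PROOF. Let $A(\beta)$ be the second moment matrix of $(1,x^T)^T$. It is affine in $\beta$ and positive semidefinite on $\bar\Omega$. The matrix $V^{-1}$ is the Hessian of the negative entropy, which is $-\frac12\log\det A$ up to a constant. Thus

$$a^TV^{-1}a=\tfrac12\mathrm{tr}(A^{-1}DA^{-1}D),$$

where $D$ is the derivative of $A$ in the direction $a$. The right side increases with $A^{-1}$ in the semidefinite order. Since $A\{(1-t)\beta+tz\}\succeq(1-t)A(\beta)$, we obtain (M) with the factor $(1-t)^2$. □

THEOREM 4.1. *Under* (K), (L) *and* (M), *the conclusions of Theorem* 3.1 *and Corollary* 3.1 *hold for the estimate $\beta_w$ produced by the iteration.*

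PROOF. Work on the event of Lemma 3.2. Consider an iteration beginning with weights that are not acceptable and satisfy $H^2\le r\le8\delta^2$. We claim that it removes at least as much weight from the replaced observations as from the clean ones. All $o(\cdot)$ terms below are uniform over such weights.

Write $\lambda=\lambda(w)$ and $\tau=\eta(w)^{-4}$. Then $\lambda>\delta^{1/4}$ and $1/(4\delta)\le\tau\le1/\delta$. By (M) and Lemmas 3.3 and 2.1,

$$V(\beta_w)\succeq(1-K\alpha)V(\nu)\succeq(1-C\zeta)I.$$

Hence $q_i=a^T\{T(X_i)-\beta_w\}$ with $|a|^2\le1+C\zeta$. For a clean observation,

$$q_i=a^Ty_i-a^T\nu+e,\qquad e=a^T(\nu-\beta_w).$$

Since $E_wq^2=1+\lambda$, inequality (3.2) gives $e^2\le\alpha(1+\lambda)/(1-\alpha)=o(\lambda)$.

The clean observations therefore contribute at most $a^TSa+e^2\le1+o(\lambda)$ to $E_wq^2$. The replaced observations contribute the rest, so their contribution to $E_w(q^2-\tau)_+$ is at least

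$$\lambda-o(\lambda)-\alpha\tau\ge\lambda/2.$$

In particular, the exceptional case in step 2 does not occur.

On the other hand, $\tau\ge3|a|^2\zeta^{-2}+3(a^T\nu)^2$ for large $n$. For clean observations this gives

$$s_i\le3|a|^2\{(a^Ty_i/|a|)^2-\zeta^{-2}\}_++3e^2.$$

By (3.1) they contribute at most $C\zeta+3e^2=o(\lambda)$ to $E_ws$. This proves the claim.

An iteration beginning with $r<H^2$ ends with $r\le H^2+1/n$. The replaced observations have total weight at most $n\hat\epsilon$. The claim therefore shows inductively that

$$r\le H^2+1/n+2\hat\epsilon\le8\delta^2$$

at all times. By Lemma 3.3, $\beta_w$ stays in $\Omega$, so the iteration ends with acceptable weights. If $H=0$, the initial weights are already acceptable. Lemma 3.4 and the remaining arguments of Section 3 now apply. □

## 5. The number of parameters must be $o(n)$

A typical observation moves the maximum likelihood estimate by about $\sqrt p/n$ in the direction of its own score. An efficient estimator must respond in the same way. It cannot tell whether that direction is the contrast under examination.

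THEOREM 5.1. *Assume* (K), *and suppose that the distributions $M_\beta$ give zero mass to single points. If a Hellinger efficient sequence of estimators exists, then $p/n\to0$.*

PROOF. Let $\hat\beta$ be such a sequence, and suppose that $p/n\ge c_0>0$ along a subsequence, to which we restrict attention. Standardize at any sequence $\beta$. Put $u_i=u(X_i)$, $\bar u=n^{-1}\sum u_i$ and $D=\hat\beta-\bar u$.

We first show that, under $M$,

$$|D|=o_P(\sqrt{p/n}). \tag{5.1}$$

For a sequence of unit vectors $v$, let $A_n=\sqrt n\,v^T\hat\beta$ and $N_n=\sqrt n\,v^T\bar u$. Both are asymptotically standard normal. Let $(A,N)$ be any joint subsequential limit.

Fix $t$, set $s=t/\sqrt n$, and let $dP=\exp\{sv^Tu-\kappa(s)\}dM$. By Lemma 2.1(i), $H=O(n^{-1/2})$ and

$$v^Tb=2\kappa'(s/2)e^{\kappa(s/2)-\kappa(s)/2}=s+O(s^2).$$

The likelihood ratio of the sample is $\exp\{tN_n-t^2/2+o(1)\}$. Hellinger efficiency and Le Cam's third lemma give

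$$E\exp(i\omega A+tN-t^2/2)=\exp(i\omega t-\omega^2/2)$$

for real $\omega$ and $t$. Both sides are entire in $t$. Taking $t=-i\omega$ shows that $A=N$ almost surely.

As the sequence $v$ was arbitrary, $\sqrt n\,v^TD\to0$ in probability uniformly over nonrandom unit vectors. The same holds if $v$ is uniform on the sphere and independent of $D$. Conditionally on $D$, such a vector satisfies $|v^TD|\ge|D|/(2\sqrt p)$ with probability at least $c$, by the Paley–Zygmund inequality. This proves (5.1).

Next, symmetrization and contraction give

$$E\sup_{|v|=1}\frac1n\sum|v^Tu_i|\le1+4\sqrt{p/n}.$$

With (5.1) and $p/n\ge c_0$, this yields $n^{-1}\sum|u_i^TD|=o_P(p/n)$. If $J$ is an independent uniform index, there is consequently a sequence $t_n\to0$ such that

$$\Pr(|u_J^TD|>t_np/n)\to0. \tag{5.2}$$

Since $E|u|^4\le Kp^2$, the set $\{|u|^2\ge p/2\}$ has probability at least $1/(4K)$. We can therefore choose points $x_n$ in this set such that (5.2) also holds conditionally on $X_J=x_n$. Take $v=u(x_n)/|u(x_n)|$. Under this conditional law, with probability tending to one,

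$$A_n\ge n^{-1/2}\sum_{i\ne J}v^Tu_i+(2^{-1/2}-2^{1/2}t_n)\sqrt{p/n}.$$

The first term is asymptotically standard normal. So the conditional probability that $A_n>0$ has lower limit at least $\pi=\Phi(\sqrt{c_0}/2)>1/2$.

Finally, sample from $P=(1-\theta/n)M+(\theta/n)\delta_{x_n}$, with $\theta>0$ fixed. Then $H^2\le2\theta/n$, and $b=0$ because $\ell$ is constant. The sample contains no copy of $x_n$ with probability tending to $e^{-\theta}$. It contains exactly one, in a uniform position, with probability tending to $\theta e^{-\theta}$. Hence

$$\liminf\Pr(A_n>0)\ge e^{-\theta}(1/2+\theta\pi).$$

For small $\theta$ this exceeds $1/2$, contradicting $A_n\Rightarrow N(0,1)$. □

Combining Theorems 3.1, 4.1 and 5.1 with Lemmas 2.2 and 4.1 gives the threshold.

COROLLARY 5.1. *In the $d$-variate normal model, a Hellinger efficient estimator exists if and only if $d^2/n\to0$. The iteration of Section* 4 *then provides one. In log-concave families, including the normal mean with known covariance, one exists if and only if $p/n\to0$.*

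## 6. Comparison with gross error neighborhoods

Now let the observations be independent with distribution $(1-\epsilon)N(\mu,I_d)+\epsilon Q$, as in Huber (1964). Define

$$\mathcal R=\inf_{\hat\mu}\ \sup_{|\mu|\le1,\ Q,\ |v|=1}\big[E\{v^T(\hat\mu-\mu)\}^2\big]^{1/2}.$$

The bound on $\mu$ keeps the risk finite. If $v$ were known, the median of the $v^TX_i$ would give an error of order $n^{-1/2}+\epsilon$. The usual Euclidean rate is $\sqrt{d/n}+\epsilon$ (Chen *et al.* (2018)), which also suggests that contamination costs only $\epsilon$. For all contrasts at once it can cost much more.

THEOREM 6.1. *There are absolute constants $c,C,n_0$ such that, for $n\ge n_0$, $d\le n$ and $1/n\le\epsilon\le1/10$,*

$$c\Big(n^{-1/2}+\epsilon+\frac{\sqrt{\epsilon d/n}}{\log^3n}\Big)\le\mathcal R\le C\sqrt{\log n}\,\Big(n^{-1/2}+\epsilon+\sqrt{\epsilon d/n}\Big).$$

For the lower bound we let $Q$ have atoms that are themselves drawn from the model. An atom observed once looks like a clean observation. An estimator might use the repeated atoms to correct for those seen once. Polynomial approximation, as in the estimation of unseen species (Wu and Yang (2019)), shows that this gains at most a power of $\log n$.

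PROOF. *Lower bound.* The terms $n^{-1/2}$ and $\epsilon$ are the usual two-point bounds along one coordinate. For the third, let an estimator have maximum risk $\rho$. We may assume $\rho\le1/4$. Put $k=\lfloor n\epsilon\rfloor$ and $e=\hat\mu-\mu$.

Fix $\mu$. Draw $\xi_1,\ldots,\xi_k$ from $N(0,I_d)$ and $t_1,\ldots,t_k$ uniformly from $[0,1]$, all independently. Then sample from

$$\Big(1-\frac1n\sum_at_a\Big)N(\mu,I_d)+\frac1n\sum_at_a\delta_{\mu+\xi_a}.$$

This distribution lies in the neighborhood. Label each observation by its component, and call those from the normal component clean. For every vector $g$ depending only on the $\xi_a$ and $t_a$,

$$E(e^Tg)^2\le\rho^2E|g|^2. \tag{6.1}$$

The same is true conditionally on any value of $t_k$.

Set $\omega_a=1-n^{-1}\sum_{a'\ne a}t_{a'}$ and

$$f(t)=E(\omega_k\,e^T\xi_k\mid t_k=t).$$

By symmetry the same function is obtained for every index $a$. Taking $g=\sum_a\omega_af(t_a)\xi_a$ in (6.1) gives $k\|f\|_2^2\le\rho\sqrt{kd}\,\|f\|_2$, where the norm is that of $L^2[0,1]$. Thus

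$$\|f\|_2\le\rho\sqrt{d/k}. \tag{6.2}$$

Given the other variables, the likelihood ratio of the labels for $t_k=t$ against $t_k=1$ is a polynomial in $t$. For complex $t$, its mean squared modulus is

$$\Big[1+|t-1|^2\Big\{\frac1n+\frac1{n^2(\omega_k-1/n)}\Big\}\Big]^n\le e^{2|t-1|^2}.$$

By (6.1) and the Cauchy–Schwarz inequality, $f$ is a polynomial with $|f(t)|\le\rho\sqrt d\,e^{|t-1|^2}$. Cauchy's estimate on $|t|=4$ bounds its $j$th Taylor coefficient at zero by $C\rho\sqrt d\,4^{-j}$.

Let $f_L$ be its Taylor polynomial of degree $L=\lceil\log_2n\rceil$. Then (6.2) gives $\|f_L\|_2\le C\rho\sqrt{d/k}$. Expansion in Legendre polynomials gives $\max_{[0,1]}|f_L|\le(L+1)\|f_L\|_2$. Markov's inequality for polynomials now yields

$$|f'(0)|=|f_L'(0)|\le2L^2\max_{[0,1]}|f_L|\le CL^3\rho\sqrt{d/k}. \tag{6.3}$$

Let $E_0$ denote expectation when $t_k=0$. Differentiating the sampling law at $t_k=0$ gives $1/n$ times a sum over $i$ of two terms. In the first, $X_i$ is set equal to $\mu+\xi_k$. In the second, which is subtracted, $X_i$ is a fresh normal observation.

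The second term contributes zero to $f'(0)$, because $\xi_k$ is then independent of the sample. In the first, $\mu+\xi_k$ acts as a clean observation, and $\omega_k$ is the probability of a clean label. Hence

$$nf'(0)=E_0\Big\{e^T\sum_{i\ \mathrm{clean}}(X_i-\mu)\Big\}.$$

Put $F(\mu)=E_0\hat\mu$. Given the labels, the clean observations and the atoms form a normal location family. So $F$ is smooth in the open unit ball, and

$$\mathrm{div}F=nf'(0)+E_0\Big(e^T\sum_{a<k}\xi_a\Big)\le CnL^3\rho\sqrt{d/k},$$

by (6.1), (6.3) and $k\le n$.

On the other hand, $|F(\mu)-\mu|\le\rho$. By the divergence theorem, the average of $\mathrm{div}F$ over the ball of radius $1/2$ is at least $d(1-2\rho)\ge d/2$. Therefore $\rho\ge c\sqrt{kd}/(nL^3)$, as required.

*Upper bound.* We use resilience (Steinhardt *et al.* (2018)). For large absolute constants $C_0$ and $C_1$, put

$$j=\lceil2n\epsilon+C_0\log n\rceil,\qquad\Lambda=C_1\sqrt j\,(\sqrt d+\sqrt{j\log n})/n.$$

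Then $j\le n/4$ for large $n$. Call a subsample stable if it has at least $n-j$ members and deleting any $j$ or fewer changes its mean by at most $\Lambda$. The means of two stable subsamples differ by at most $2\Lambda$, as one sees by intersecting them.

Chernoff's inequality bounds the number of outliers by $j$, except with probability $n^{-2}$. Given such labels, deleting a specified set of at most $j$ clean observations changes the clean mean by a centered normal vector with covariance at most $(4j/n^2)I$. Gaussian concentration and a union bound over at most $(n+1)^j$ sets show that the clean subsample is stable, except with probability $O(n^{-2})$.

Report the mean of a stable subsample. Report zero if there is none, or if that mean has norm above $\sqrt n$. Outside an event of probability $O(n^{-2})$, the result is within $2\Lambda$ of the clean mean. The exceptional event contributes $O(1/n)$ to the mean squared error. The risk is thus at most $C(n^{-1/2}+\Lambda)$, which proves the upper bound. □

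At $\epsilon=n^{-1/2}$, Theorem 6.1 says that $\sqrt n\,\mathcal R$ is $1+(d/\sqrt n)^{1/2}$, up to logarithmic factors. For example, when $d=n^{3/4}$, no estimator has root-$n$ risk for every contrast over these gross error neighborhoods. Over Hellinger neighborhoods of radius $n^{-1/2}$, the iteration of Section 4 still has the optimal limit law for every contrast.

## 7. Some further issues

### 7.1 *Equivariance and the usual normal parameters*

In the normal model the estimates $\hat\mu$ and $\hat\Sigma$ are a weighted mean and covariance. A nonsingular affine transformation of the data changes the fitted standardized scores by an orthogonal transformation. It leaves $\lambda(w)$ and the possible vectors $(q_1,\ldots,q_n)$ unchanged. If ties are broken using only these vectors, the iteration is affine equivariant whenever it ends with acceptable weights.

Theorem 3.1 is stated for the first and second moments. In standardized coordinates, $\hat\Sigma$ differs from the estimated second moment matrix by $\hat\mu\hat\mu^T$. The Frobenius norm of this term is $O_P(H^2+d/n)$, which is $o_P(H+n^{-1/2})$ when $d^2/n\to0$. The expansion therefore holds for $(\hat\mu,\hat\Sigma)$ as well, with remainder $o_P(H+n^{-1/2})$.

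### 7.2 *Limits of the results*

The positive Hellinger results are asymptotic and concern shrinking neighborhoods. The exponent $1/8$ and the function $\eta$ were chosen to keep the proofs short, and no claim is made about small samples. Under (K) alone a factor $\log^2n$ separates our necessary and sufficient conditions. The iteration is justified only under (M). The estimator in Theorem 6.1 is a different one, and we give no polynomial time algorithm for it.
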